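\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
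\newcommand{\norm}[1]{\|#1\|}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Failure of Benign Overfitting in Multiclass Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the input has many irrelevant coordinates, linear classifiers can fit noisy labels and still predict well. This is known also for more than two classes, where the cross-entropy loss and the square loss can even produce the same predictor. It has been open whether this picture extends to multiclass neural networks. We show that it does not. We study globally max-margin ReLU networks on inputs made of an arbitrary $k$-dimensional signal and high-dimensional noise. For two layers, we prove that the network asymptotically minimizes an explicit objective, a weighted nuclear norm of its margin violations. With two classes this is a squared hinge loss, and overfitting is benign. With three or more classes it is not a consistent surrogate. We deduce that for every depth, every non-atomic clean problem with at least three classes, and every $\eta>0$, there is label noise of rate at most $\eta$ under which overfitting is not benign, even if the irrelevant coordinates are an independent isotropic Gaussian. If their scale may depend on the signal and there are at least four classes, the test error can reach $1-2\eta$. The same holds for global minimizers of the cross-entropy loss with weight decay, whenever the training loss tends to zero. On the same distributions, the two-layer network which interpolates one-hot labels with minimal norm is asymptotically Bayes optimal.
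\end{abstract}

\section{Introduction}

Neural networks are often trained until they fit every label, including the wrong ones, and they often predict well anyway. When such a predictor approaches the optimal error, its overfitting is called benign \citep{bartlett2020}. The best understood mechanism relies on high dimension. If the input has many directions of small variance, the predictor can use them to memorize the noisy labels, at almost no cost on fresh examples.

Most of the theory concerns a single output, while most applications have many classes. For linear predictors, the number of classes changes little. \citet{wang2021} proved benign overfitting for multiclass linear models, and showed that with enough overparameterization, the max-margin predictor coincides with the minimum-norm interpolator of the (centered) one-hot labels. They left nonlinear models open. For networks, \citet{frei2023} proved that the bias towards large margins yields benign overfitting for two-layer leaky ReLU networks with binary labels, and asked about ReLU networks of depth $L\geq 2$ and about nonlinear decision boundaries. Together, these works lead to the following question:
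\begin{center}
\emph{Given enough irrelevant dimensions, do max-margin multiclass ReLU networks overfit benignly?}
\end{center}

In this paper, we answer it negatively, for every depth and every number of classes $K\geq 3$. Our approach comes from \citet{shamir2022}, who studied linear predictors with one output. In his model, the input is a pair $(\bx,\bz)$, where $\bx\in\reals^k$ is arbitrary and independent copies of $\bz$ are nearly orthogonal. He observed that the weights on $\bz$ act as slack variables. Once they are eliminated, the hard margin constraints become a squared hinge loss on $\bx$, weighted by $1/\norm{\bz}^2$, and benign overfitting becomes a question about this implicit loss. We carry out this elimination for networks with $K$ outputs. Informally, our results are the following:
\begin{itemize}[leftmargin=*]
\item The max-margin two-layer network asymptotically ignores $\bz$ on test points, and computes a function $f(\bx)\in\reals^K$ which minimizes
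\[
J(f)~=~\inf_{\br}\left\{\Tr\left(\E\left[\frac{\br\br^\top}{\norm{\bz}^2}\right]^{1/2}\right)~:~f(\bx)+\br\text{ has margin at least $1$ on the label $y$}\right\}.
\]
Here the residual $\br$ may depend on the example. This holds for any dependence of $y$ on $\bx$, and for Gaussian $\bz$ it only needs the dimension to grow faster than the sample size. It holds at every depth whenever $J$ has a minimizer whose residuals lie on one line.

\item Minimizing $J$ gives the Bayes classifier if $K=2$, and more generally if all pairs of classes are confused equally often. The analogous objective for the square loss always gives the Bayes classifier.

\item For $K\geq 3$, a part of the data can force all the residuals onto one line. The network then treats the classes as points on that line, and predicts by rounding the mean label. As a result, benign overfitting fails at every depth, under label noise of an arbitrarily small rate $\eta$. If $\norm{\bz}$ may depend on $\bx$ and $K\geq 4$, the test error can be $1-2\eta$ or more, even when the clean classes are balanced and linearly separable.
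\end{itemize}

The failure is not due to misspecification, since wide networks approximate every function of $\bx$. Its cause is that all examples are memorized through the same output weights. These weights adapt to the dominant confusions, and thereby distort the loss seen by all other examples.

After the preliminaries in \secref{sec:prelim}, we derive the implicit loss in \secref{sec:loss} and study its consequences in \secref{sec:implications}. We conclude in \secref{sec:discussion}. All proofs are in Appendix \ref{app:proofs}.

\subsection{Related Work}

The closest work is \citet{shamir2022}, from which we take the data model and the idea of a weighted implicit loss. Using orthogonal coordinates as slack variables is an older device \citep{freund1999}. \citet{zhou2022} relate interpolation to the squared hinge loss for Gaussian data, and \citet{barzilai2026} study minimum-norm linear regression for general norms. Multiclass linear interpolators are analyzed by \citet{wang2021} and \citet{wu2023}. The empirical comparison between the square loss and cross-entropy in networks is studied by \citet{hui2021}.

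Results on benign overfitting in networks mostly concern two layers, binary labels and specific distributions, such as mixtures of clusters \citep{frei2022,frei2023} or a constant target on the sphere \citep{kornowski2023}. \citet{xu2025} analyze gradient descent on two-layer convolutional networks in a specific multiclass model. Several of these works follow the training dynamics, which we do not. On the other hand, we know of no earlier result which identifies the limit of an interpolating multiclass network for general label distributions, or shows that a third class can destroy benign overfitting.

The relation between weight decay, shared features and the nuclear norm is classical \citep{srebro2004,argyriou2008}. It underlies the unconstrained features model of neural collapse, where class imbalance is known to distort the output weights \citep{fang2021,thrampoulidis2022}. That model postulates free features for the training examples, and so does not determine predictions on new inputs. Here a problem of this kind is derived, for the residuals of an actual network, and it does determine the predictions. Finally, some explicit multiclass losses are known to be inconsistent \citep{zhang2004,tewari2007}. The Crammer--Singer hinge loss, which is built on the same margin as ours, fails only where no class has probability above $1/2$. Our examples have a class of probability at least $1-\eta$ everywhere.

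\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Vectors are bold, $\be_1,\ldots,\be_K$ is the standard basis of $\reals^K$, and $[\cdot]_+$ is the entrywise ReLU. For matrices, $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the spectral, Frobenius and nuclear norms, and $\preceq$ is the positive semidefinite (PSD) order. An example is a triple $(\bx,\bz,y)\in\reals^k\times\reals^{d-k}\times[K]$. We write $\hat{\E}$ for the average over a training set of $m=m_d$ i.i.d.\ examples. Limits are taken as $d\to\infty$ with $k$, $K$ and the depth fixed, and $o_P(1)$ denotes a term which tends to $0$ in probability.

\textbf{Networks.} A network of depth $L\geq 2$ is a function
\[
F(\bx,\bz)~=~W_L\big[W_{L-1}\cdots[W_1(1,\bx,\bz)]_+\cdots\big]_+~\in~\reals^K,
\]
which we identify with its weights. The constant input $1$ provides biases in the first layer. Each hidden layer has $n_d$ neurons, where $n_d\to\infty$ at any rate. Let $B(F)=\prod_l\norm{W_l}_F$. Rescaling the layers does not change $F$ if the positive factors multiply to $1$, and the infimum of $\sum_l\norm{W_l}_F^2$ over such rescalings is $L\cdot B(F)^{2/L}$. Thus, minimizing the Euclidean norm of the weights amounts to minimizing $B$.

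\textbf{Max-margin and min-norm networks.} Given target sets $\Ccal_1,\ldots,\Ccal_K\subseteq\reals^K$, let
\[
B_d^*~=~\min\{B(F)~:~F(\bx_i,\bz_i)\in\Ccal_{y_i}\text{ for all }i\in[m]\}.
\]
We use two choices. The \emph{max-margin} problem, which is our default, has $\Ccal_y=\{\bu:u_y-u_c\geq 1~\forall c\neq y\}$. The \emph{min-norm} problem, which corresponds to the square loss, has $\Ccal_y=\{\be_y\}$. In either case, we call data-dependent networks $\hat{F}_d$ \emph{near-optimal} if $B(\hat{F}_d)\leq(1+o_P(1))B_d^*$, and $\hat{F}_d(\bx_i,\bz_i)\in\Ccal_{y_i}$ for all but an $o_P(1)$ fraction of the training set.

All our results hold for near-optimal networks. This includes exact minimizers. It also includes training with weight decay, by a variant of an argument of \citet{rosset2003} and \citet{wei2019}:

\begin{proposition}\label{prop:ce}
Suppose the max-margin problem is feasible with probability approaching $1$. Let $F_d$ be a global minimizer of the average cross-entropy loss plus $\lambda_d\sum_l\norm{W_l}_F^2$, with $\lambda_d>0$. If the average cross-entropy loss of $F_d$ on the training set is $o_P(1)$, then a positive multiple of $F_d$ is near-optimal for the max-margin problem.
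\end{proposition}

\textbf{Benign overfitting.} A network predicts the class with the largest output, with ties broken by any fixed rule. Let $R(F)$ be the probability that this prediction differs from $y$ on a fresh example, and let $R^*$ be the Bayes error. We say that $\hat{F}_d$ overfits benignly if $R^*>0$ and $R(\hat{F}_d)\toP R^*$.

\section{The Implicit Loss of Multiclass Networks}\label{sec:loss}

\subsection{A Deterministic Perturbation Bound}

Fix a training set, and numbers $\rho_i>0$ which should be thought of as $\norm{\bz_i}$. We measure how far the vectors $\bz_i/\rho_i$ are from being orthonormal by the matrix
\begin{equation}\label{eq:E}
E_{i,j}~=~\frac{\bz_i^\top\bz_j}{\rho_i\rho_j}-\mathbf{1}(i=j),\qquad i,j\in[m].
\end{equation}
The following theorem bounds the norm needed to shift the output on each example $i$ by a vector $\br_i\in\reals^K$, using the $\bz$ coordinates.

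\begin{theorem}\label{thm:det}
Suppose $\epsilon_0:=\norm{E}<1$. Given $\br_1,\ldots,\br_m\in\reals^K$, let $\hat{S}=\frac1m\sum_i\br_i\br_i^\top/\rho_i^2$.
\begin{enumerate}
\item If $F$ is any network and $\br_i=F(\bx_i,\bz_i)-F(\bx_i,\mathbf{0})$, then
\[
B(F)~\geq~\sqrt{\frac{m}{1+\epsilon_0}}\cdot\Tr(\hat{S}^{1/2}).
\]
\item Let $G$ be a network of depth $L$ and width $n$ which ignores $\bz$, and let $\br_1,\ldots,\br_m$ be arbitrary. There is a network $F$ of depth $L$ and width $n+K+1$ with $F(\bx_i,\bz_i)=G(\bx_i)+\br_i$ for all $i$, and
\[
B(F)^{2/L}~\leq~\left(\frac{m}{1-\epsilon_0}\right)^{1/L}\Tr(\hat{S}^{1/L})+B(G)^{2/L}+2K\max_i\norm{\br_i}^{2/L}.
\]
\end{enumerate}
\end{theorem}

The leading terms match if $L=2$, and they match at every depth if $\hat{S}$ has rank one. Memorization then requires a norm of about $\sqrt{m}\Tr(\hat{S}^{1/2})$, while any fixed network $G$ contributes only a constant. So for large $m$, the function of $\bx$ is chosen to make the residuals as cheap as possible.

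To see why a matrix square root appears, let $L=2$ and $E=0$, and pretend that the activation is linear. Then $\br_i=W_2U\bz_i$, where $U$ is the part of $W_1$ acting on $\bz$. The matrix with columns $\br_i/\rho_i$ is a product of two factors, with Frobenius norms $\norm{W_2}_F$ and at most $\norm{U}_F$. The smallest possible product of these norms is its nuclear norm, $\sqrt{m}\Tr(\hat{S}^{1/2})$. ReLUs cannot do better because they are $1$-Lipschitz. They do as well because a bias of negligible size makes them linear on the training set.

\subsection{Asymptotic Characterization of Near-Optimal Networks}

We now turn to random data, under the following version of the model of \citet{shamir2022}.

\begin{assumption}\label{as:model}
Each example comes with a random scale $\rho$, we have $m_d\to\infty$, and:
\begin{enumerate}
\item The distribution of $(\bx,y,\rho)$ does not depend on $d$. The distribution $\mu$ of $\bx$ has bounded support, and $\rho\in[\rho_{\min},\rho_{\max}]\subset(0,\infty)$.
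\item The matrix in \eqref{eq:E} satisfies $\norm{E}\toP 0$.
\item $m_d\cdot\norm{\E[\bz\bz^\top]}\to 0$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ex:gauss}
Let $(\bx,y,\rho)$ satisfy the first condition, and let $\bz=\rho\bg$ for an independent $\bg\sim N(\mathbf{0},\frac{1}{d-k}I)$. Then the other two conditions hold whenever $d/m_d\to\infty$. Indeed, $\norm{E}=O(\sqrt{m_d/d})$ with probability approaching $1$ \citep[Thm.~4.6.1]{vershynin2018}, and $\norm{\E[\bz\bz^\top]}\leq\rho_{\max}^2/(d-k)$.
\end{example}

A \emph{feasible pair} consists of square-integrable functions $f=f(\bx)$ and $\br=\br(\bx,y,\rho)$, with values in $\reals^K$, such that $f+\br\in\Ccal_y$ almost surely. Let $S(\br)=\E[\br\br^\top/\rho^2]$, and define
\[
J(f)=\inf_{\br}\Tr\big(S(\br)^{1/2}\big),\qquad J^*=\inf_fJ(f),\qquad J_L^*=\inf_{f,\br}\Big(\Tr\big(S(\br)^{1/L}\big)\Big)^{L/2},
\]
where the infima are over feasible pairs. We call $J$ the \emph{implicit loss}. Always $J_L^*\geq J^*$. Equality holds if $L=2$, and it holds for all $L$ if $J^*$ is attained by a pair for which $S(\br)$ has rank one.

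\begin{theorem}\label{thm:asym}
Suppose Assumption \ref{as:model} holds. Then the max-margin and min-norm problems are feasible with probability approaching $1$. Let $\hat{F}_d$ be near-optimal for one of them, and let $\hat{f}_d(\bx)=\hat{F}_d(\bx,\mathbf{0})$. Then
\[
\E_{\bx,\bz}\big[\norm{\hat{F}_d(\bx,\bz)-\hat{f}_d(\bx)}^2\big]~\toP~0.
\]
Moreover, for every $\delta>0$, with probability approaching $1$ there is a function $\tilde{f}$ such that
\[
\mu(\tilde{f}\neq\hat{f}_d)\leq\delta\qquad\text{and}\qquad J(\tilde{f})\leq J_L^*+\delta.
\]
\end{theorem}

Thus, whenever $J_L^*=J^*$, the network asymptotically minimizes $J$, up to a change on a set of vanishing probability. To compare $J$ with an ordinary loss, recall that $\Tr(S^{1/2})=\inf_{\Sigma\succ0}\frac12(\Tr(\Sigma^{-1}S)+\Tr\Sigma)$ for PSD $S$ (cf.\ \citealp{argyriou2008}). Hence
\begin{equation}\label{eq:var}
J(f)=\inf_{\Sigma\succ0}\frac12\left(\E\left[\frac{\ell_\Sigma(f(\bx),y)}{\rho^2}\right]+\Tr\Sigma\right),\quad\text{where}\quad\ell_\Sigma(\bu,y)=\min_{\br:\,\bu+\br\in\Ccal_y}\br^\top\Sigma^{-1}\br.
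\end{equation}
So the network minimizes the squared distance to the target set, \emph{in a metric which it chooses itself}. For a linear predictor, memorization costs the Frobenius norm of the residuals, which corresponds to fixing $\Sigma=I$.

\section{Implications for Benign Overfitting}\label{sec:implications}

If $\rho$ depends on the label, the weight $1/\rho^2$ biases even linear predictors \citep{shamir2022}. We exclude this effect from now on, so that $\bz$ is truly irrelevant. Let $\bp(\bx)=\E[\be_y|\bx]$ be the vector of class probabilities.

\begin{assumption}\label{as:irrelevant}
Assumption \ref{as:model} holds, $\rho$ is a function of $\bx$, the variables $y$ and $\bz$ are independent given $\bx$, and $R^*=\E[1-\max_cp_c(\bx)]$ is positive.
\end{assumption}

\subsection{When Overfitting Is Benign}

Suppose for a moment that $\Sigma=I$ in \eqref{eq:var}. Since $\be_y-\bp=\sum_{c\neq y}p_c(\be_y-\be_c)$, the point of $\Ccal_y$ nearest to $\bp$ is $\be_y$. The residuals $\be_y-\bp$ have conditional mean zero, so $f=\bp$ is a minimizer, whatever the function $\rho(\bx)$ is. Any failure must therefore come from the choice of metric. The next theorem gives cases where this choice does no harm, and limits the harm in general.

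\begin{theorem}\label{thm:positive}
Under Assumption \ref{as:irrelevant}, the following hold for near-optimal networks $\hat{F}_d$.
\begin{enumerate}
\item For the min-norm problem with $L=2$, overfitting is benign.
\item For the max-margin problem, overfitting is benign if $K=2$. It is also benign if $L=2$ and $\E[p_ap_b/\rho^2]$ is the same for all pairs of classes $a\neq b$.
\item For the max-margin problem with $L=2$, we have $R(\hat{F}_d)\leq4(K-1)(\rho_{\max}/\rho_{\min})^2R^*+o_P(1)$.
\end{enumerate}
\end{theorem}

The second part covers balanced classes with uniform label noise and constant $\rho$. So at depth two, the failure described below cannot be seen in the most symmetric model.

\subsection{When the Network Rounds the Mean Label}

We now consider the opposite situation, where all residuals are multiples of one vector $\bv\in\reals^K$ with distinct entries. Fix $\bx$, and list the classes of positive probability as $c_1,\ldots,c_s$, in increasing order of $v_c$. Let $\Delta_j=v_{c_{j+1}}-v_{c_j}$. Give these classes \emph{positions} $t_1<\cdots<t_s$ on the real line, determined by
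\[
t_{j+1}-t_j=\frac{2}{\Delta_j}\qquad\text{and}\qquad\sum_jp_{c_j}t_j=0.
\]
Define $f^{\bv}(\bx)$ by $f^{\bv}_{c_1}=0$ and
\begin{equation}\label{eq:fv}
f^{\bv}_{c_{j+1}}-f^{\bv}_{c_j}~=~-\Delta_j\cdot\frac{t_j+t_{j+1}}{2},
\end{equation}
with sufficiently negative values for the remaining classes. As we verify in the appendix, $f^{\bv}+t_j\bv\in\Ccal_{c_j}$, so this function can be corrected to fit every label by moving along $\bv$. By \eqref{eq:fv}, its largest coordinate belongs to the class whose position is closest to $0$, which is the \emph{mean} position of the label. This need not be the most likely class.

To state when this solution is optimal, let $\phi_j=-\frac{1}{\Delta_j}\sum_{i\leq j}p_{c_i}t_i$ for $1\leq j<s$, and
\begin{equation}\label{eq:beta}
\bbeta^{\bv}(\bx,c_j)~=~\frac{\phi_{j-1}(\be_{c_j}-\be_{c_{j-1}})+\phi_j(\be_{c_j}-\be_{c_{j+1}})}{p_{c_j}},\qquad M^{\bv}~=~\E\left[\frac{\bbeta^{\bv}(\bbeta^{\bv})^\top}{\rho^2}\right],
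\end{equation}
where terms involving $\phi_0$ or $\phi_s$ are omitted.

\begin{theorem}\label{thm:line}
Suppose Assumption \ref{as:irrelevant} holds and $\bp(\bx)$ takes finitely many values. Suppose $\bv$ has distinct entries and spans the top eigenspace of $M^{\bv}$. Then at every depth $L\geq2$, near-optimal max-margin networks satisfy, for all classes $a,b$ and all $\delta>0$,
\[
\Pr_{\bx,\bz}\Big(p_a(\bx)p_b(\bx)>0~\text{ and }~\big|(\be_a-\be_b)^\top\big(\hat{F}_d(\bx,\bz)-f^{\bv}(\bx)\big)\big|>\delta\Big)~\toP~0.
\]
\end{theorem}

\begin{example}\label{ex:three}
Let $K=3$ and split the signal space into two regions, with $\bp=(\frac12,\frac12,0)$ on $A$ and $\bp=(\frac25,\frac25,\frac15)$ on $T$. Let $w_A=\E[\mathbf{1}(\bx\in A)/\rho^2]$, define $w_T$ likewise, and take $\bv=(1,-1,0)$. On $A$ we have $\bbeta^{\bv}=\pm\frac14\bv$. On $T$, the classes $1,2,3$ have positions $2,-2,0$, and $\bbeta^{\bv}$ equals $2(\be_1-\be_3)$, $2(\be_2-\be_3)$ and $4(2\be_3-\be_1-\be_2)$ respectively. So $M^{\bv}$ has the eigenvectors $\bv$, $(1,1,-2)$ and $(1,1,1)$, with eigenvalues $\frac18w_A+\frac85w_T$, $24w_T$ and $0$.

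If $w_A\geq180w_T$, the theorem applies, and on $T$ the network predicts class $3$, the least likely one. In the limit, the examples of class $3$ have no residual at all. The network fits them by predicting their label throughout $T$, and memorizes the other $80\%$ of the region.
\end{example}

\subsection{Failure Under Arbitrarily Small Label Noise}

Example \ref{ex:three} is very noisy. Our main result shows that high noise is not needed, and that the geometry of the classes plays no role. A \emph{clean problem} is a non-atomic distribution $\mu$ on $\reals^k$ with bounded support, together with a measurable labeling $c^*:\reals^k\to[K]$ under which every class has positive probability. A label distribution has \emph{noise rate at most $\eta$} if $\Pr(y\neq c^*(\bx)|\bx)\leq\eta$ for all $\bx$. For $\eta<\frac12$, the classifier $c^*$ is then Bayes optimal and $R^*\leq\eta$.

\begin{theorem}\label{thm:main}
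Fix any clean problem with $K\geq3$ classes and any $\eta\in(0,\frac12)$. For each statement below, there are a label distribution with noise rate at most $\eta$ and $R^*>0$, and a positive function $\rho(\bx)$ with finitely many values, for which it holds. It does so at every depth $L\geq2$, for all near-optimal max-margin networks $\hat{F}_d$, and for any $\bz$ and $m_d$ satisfying Assumption \ref{as:irrelevant} (such as those of Example \ref{ex:gauss}).
\begin{enumerate}
\item $\rho\equiv1$, and for some constant $\gamma>0$, $R(\hat{F}_d)\geq R^*+\gamma$ with probability approaching $1$.
\item For a class $a$ chosen in advance, the probability that $\hat{F}_d$ predicts $a$ on a fresh example with $c^*(\bx)=a$ tends to $0$ in probability.
\item If $K\geq4$, then $R(\hat{F}_d)\geq1-2\eta$ with probability approaching $1$.
\end{enumerate}
\end{theorem}

The proof has two steps. First, we choose $\bv$ with two nearly equal entries $v_b,v_c$. The positions of $b$ and $c$ are then very far apart. In a region whose correct class is $a$, a small amount of noise towards $b$ and $c$ drags the mean position away from $a$. Second, we add regions where only two classes are confused, and weight them so that $\bv$ becomes the top eigenvector of $M^{\bv}$. With constant $\rho$, this forces the damaged region to be small. But the implicit loss weights examples by $1/\rho^2$, so regions of tiny probability and small $\rho$ can determine $\bv$ for everyone else.

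By \thmref{thm:positive}, the two-layer min-norm network overfits benignly on all these distributions. Hence, with the same architecture and the same data, the square loss can give error at most $\eta+o_P(1)$ while the cross-entropy loss gives error at least $1-2\eta$. The equivalence of the two losses in overparameterized linear models does not extend to networks. The third part of \thmref{thm:positive} also shows that for $L=2$ and fixed $K$, a gap of this size requires $\rho_{\max}/\rho_{\min}$ to grow as $\eta\to0$.

\begin{remark}[Class-conditional noise]
For $K=3$, the construction for the second statement can be carried out with $\bp(\bx)$ and $\rho(\bx)$ depending only on $c^*(\bx)$. If we may also choose the class frequencies, we can take $\rho\equiv1$. See the end of Appendix \ref{app:main}.
\end{remark}

\section{Discussion}\label{sec:discussion}

We showed that irrelevant dimensions turn margin maximization in a two-layer network into the minimization of an explicit loss, and that the same loss governs deeper networks when it has a rank-one solution. Unlike its linear counterpart, this loss couples different parts of the input space through a learned metric on the outputs. With two classes there is only one relevant output direction, so the metric does not matter. With three or more classes, it can make the network inconsistent under any positive noise rate.

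Our results concern networks whose margin is close to the global optimum, and global minimizers of the regularized loss. Gradient flow on homogeneous networks is in general only known to approach KKT points of the max-margin problem \citep{lyu2020}, and we do not determine which ones it reaches. We also leave open the implicit loss at depth $L\geq3$ when the optimal residuals have higher rank. Finally, for constant $\rho$ the excess error in our examples is small, and we do not know whether the factor $K-1$ in \thmref{thm:positive} can be replaced by a constant.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:ce}}

Write the training loss of $F_d$ as $e^{-a}$, so that $a\to\infty$ in probability, and assume $a>1$. Multiplying a max-margin network by $a+\log K$ gives a network whose loss on each example is at most $(K-1)e^{-a-\log K}\leq e^{-a}$. Since $F_d$ minimizes the regularized loss, its weights have no larger norm than any representation of that network. Hence $B(F_d)\leq(a+\log K)B_d^*$.

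An example on which $F_d$ has margin below $a-\sqrt{a}$ has loss at least $\log(1+e^{-a+\sqrt a})\geq\frac12e^{-a+\sqrt a}$. By Markov's inequality, the fraction of such examples is at most $2e^{-\sqrt a}$. So $F_d/(a-\sqrt a)$ is near-optimal.

\subsection{Proof of \thmref{thm:det}}

Let $Z$ and $X$ be the matrices with columns $\bz_i/\rho_i$ and $\br_i/\rho_i$ respectively. Then $Z^\top Z=I+E$ and $XX^\top=m\hat{S}$.

For the first part, let $U$ be the block of $W_1$ which acts on $\bz$. Let $\mathbf{h}_i$ be the difference between the activations of the last hidden layer on $(\bx_i,\bz_i)$ and on $(\bx_i,\mathbf{0})$. Since the ReLU is $1$-Lipschitz, $\norm{\mathbf{h}_i}\leq\norm{U\bz_i}\prod_{l=2}^{L-1}\norm{W_l}_F$. If $H$ has columns $\mathbf{h}_i/\rho_i$, then $X=W_LH$, and therefore
\[
\sqrt{m}\Tr(\hat{S}^{1/2})=\norm{X}_*\leq\norm{W_L}_F\norm{H}_F\leq\norm{UZ}_F\prod_{l=2}^{L}\norm{W_l}_F\leq\sqrt{1+\epsilon_0}\,B(F).
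\]

For the second part, we first note that a sum of networks $F_1,F_2,\ldots$ of depth $L$ is computed by a network $F$, whose width is the sum of their widths, with
\begin{equation}\label{eq:sum}
B(F)^{2/L}~\leq~\sum_jB(F_j)^{2/L}.
\end{equation}
Indeed, rescale each $F_j$ so that all its layers have squared Frobenius norm $B(F_j)^{2/L}$, and place the networks side by side.

Take a singular value decomposition $X=\sum_j\sigma_j\ba_j\bq_j^\top$, with at most $K$ terms. Let $\bu_j=\sigma_jZ(Z^\top Z)^{-1}\bq_j$. Then $\bu_j^\top\bz_i=\ba_j^\top\br_i$ for all $i$, and $\norm{\bu_j}^2\leq\sigma_j^2/(1-\epsilon_0)$. With $b=\max_i\norm{\br_i}$, define
\[
F(\bx,\bz)~=~G(\bx)+\sum_j\ba_j[\bu_j^\top\bz+b]_+-b\sum_j\ba_j.
\]
The arguments of these ReLUs are non-negative on the training set, so $F(\bx_i,\bz_i)=G(\bx_i)+\br_i$. The $j$-th term of the first sum is a network of width one and depth $L$ with $B^2=\norm{\bu_j}^2+b^2$. The constant term is such a network with $B^2\leq Kb^2$. The bound follows from \eqref{eq:sum}, the subadditivity of $t\mapsto t^{1/L}$, and $\sum_j\sigma_j^{2/L}=m^{1/L}\Tr(\hat{S}^{1/L})$.

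\subsection{Proof of \thmref{thm:asym}}

The networks we need to handle have $B(F)$ of order $\sqrt{m}$, exactly where the usual norm-based generalization bounds stop being informative. The next lemma shows that uniform convergence still holds once $\bz$ is set to zero. Its proof follows the idea that the Donsker property is preserved by convex hulls and Lipschitz maps \citep[Sec.~2.10]{vdv1996}.

\begin{lemma}\label{lem:uc}
Let $\psi(\bu,y,\rho)$ be bounded and measurable, and Lipschitz in $\bu$ uniformly in $y,\rho$. For every constant $C_0$,
\[
\sup_{F:\,B(F)\leq C_0\sqrt{m}}\Big|\hat{\E}[\psi(F(\bx,\mathbf{0}),y,\rho)]-\E[\psi(F(\bx,\mathbf{0}),y,\rho)]\Big|~\toP~0,
\]
where the supremum is over networks of depth $L$ and any width.
\end{lemma}

\begin{proof}
For a subset $H$ of a Euclidean space, let $w(H)=\E\sup_{\bt\in H}|\bg^\top\bt|$, with $\bg$ standard Gaussian. We use three standard facts \citep[Ch.~5 and 7]{vershynin2018}, where $C$ is a universal constant.
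\begin{itemize}[leftmargin=*]
\item Sudakov minoration: $H$ can be covered by $\exp(Cw(H)^2/s^2)$ balls of radius $s$.
\item Sudakov--Fernique: $\E\sup_{\bt\in H}\bg^\top\Phi(\bt)\leq\E\sup_{\bt\in H}\bg^\top\bt$ for any $1$-Lipschitz map $\Phi$.
\item Concentration: if $h_1,\ldots,h_N$ are $s$-Lipschitz, then $\E\max_jh_j(\bg)\leq\max_j\E h_j(\bg)+Cs\sqrt{\log N}$.
\end{itemize}

Consider a uniformly bounded family of subsets of Euclidean spaces, of possibly different dimensions. Call it \emph{thin} if for every $\gamma>0$ there is an $N$ such that each member $T$ satisfies $T\subseteq A+H$, for some $A,H$ with $|A|\leq N$ and $w(H)\leq\gamma$. We may require $A\subseteq T$, by moving each useful point of $A$ into $T$ and replacing $H$ by $H-H$. Uniformly bounded subsets of subspaces of bounded dimension form a thin family, by taking nets. Thinness is preserved by the following operations.

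\emph{Products of $K$ sets.} This follows from $w(H_1\times\cdots\times H_K)\leq\sum_jw(H_j)$.

\emph{Absolute convex hulls.} The hull of $T$ lies in the hull of $A$ plus the hull of $H$. The former is a bounded subset of a subspace of dimension $N$, and the latter has the same value of $w$ as $H$.

\emph{Images under maps with a common Lipschitz constant,} provided the images are uniformly bounded. By scaling, let $\Phi$ be $1$-Lipschitz. Take $A,H$ as above and let $s=\gamma/\sqrt{\log(2N)}$. By Sudakov minoration, $T$ splits into at most $N'=(2N)^{C+1}$ non-empty cells $T_j$, each of diameter at most $2s$ and contained in a translate of $H$. Pick $\bt_j\in T_j$ and let $H_j=\Phi(T_j)-\Phi(\bt_j)$. As $\mathbf{0}\in H_j$, symmetry and Sudakov--Fernique give $w(H_j)\leq2\gamma$. The function $\bg\mapsto\sup_{\bt\in H_j}|\bg^\top\bt|$ is $2s$-Lipschitz, so
\[
w\Big(\bigcup_jH_j\Big)~\leq~2\gamma+2Cs\sqrt{\log N'}~=~O(\gamma).
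\]
Since $\Phi(T)\subseteq\{\Phi(\bt_j)\}_j+\bigcup_jH_j$, the images form a thin family.

Now let $\Fcal_1=\{\bx\mapsto\bw^\top(1,\bx):\norm{\bw}\leq1\}$, and let $\Fcal_{l+1}$ be the absolute convex hull of $\{[h]_+:h\in\Fcal_l\}$. Consider a neuron in layer $l$ with incoming weights $\bw$. When $\bz=\mathbf{0}$, its pre-activation lies in $\norm{\bw}\prod_{i<l}\norm{W_i}_F\cdot\Fcal_l$. This follows by induction, as in \citet{neyshabur2015}, from the inequality $\sum_j|w_j|\cdot\norm{\text{row}_j(W)}\leq\norm{\bw}\norm{W}_F$. Hence the functions $F(\cdot,\mathbf{0})$ in the lemma lie in $C_0\sqrt{m}\cdot\Fcal_L^K$.

By the three operations above, the sets $T=\{(f(\bx_i))_{i\leq m}/\sqrt m:f\in\Fcal_L^K\}$ form a thin family, as $m$ and the points $\bx_i$ in the support of $\mu$ vary. Apply the maps
\[
\Phi(\bt_1,\ldots,\bt_m)~=~\frac1m\big(\psi(C_0m\bt_i,y_i,\rho_i)\big)_{i\leq m}.
\]
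Their Lipschitz constants are bounded independently of $m$, and their values have norm at most $\sup|\psi|/\sqrt m$. So for every $\gamma$ there is an $N$ with $w(\Phi(T))\leq\gamma+N\sup|\psi|/\sqrt m$. That is, $w(\Phi(T))\to0$ uniformly over samples. By Gaussian symmetrization, the expectation of the supremum in the lemma is at most $\sqrt{2\pi}\,\E[w(\Phi(T))]$.
\end{proof}

We now prove the theorem in three steps.

\emph{Step 1: the norm.} Fix a feasible pair $(f,\br)$. Two-layer ReLU networks in $\bx$ are dense in $L^2(\mu)$ \citep{leshno1993}, and they can be extended to depth $L$ by identity layers. Take such a network $G$ close to $f$, and let $\br'=\br+f-G$. Then $(G,\br')$ is feasible, and $S(\br')$ is arbitrarily close to $S(\br)$. Apply the second part of \thmref{thm:det} to $G$ and the sample values of $\br'$. The resulting network satisfies all constraints, and its width is at most $n_d$ for large $d$. Square integrability gives $\hat{S}\toP S(\br')$ and $\max_i\norm{\br'_i}/\sqrt m\toP0$, while $B(G)$ is fixed. Taking the infimum over feasible pairs, we get that for every $\epsilon>0$, with probability approaching $1$,
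\begin{equation}\label{eq:norm}
B(\hat{F}_d)~\leq~(1+o_P(1))B_d^*~\leq~\sqrt m\,(J_L^*+\epsilon/2).
\end{equation}

\emph{Step 2: test points.} With $U$ as in the previous proof, $\norm{\hat{F}_d(\bx,\bz)-\hat{f}_d(\bx)}\leq\norm{U\bz}\prod_{l\geq2}\norm{W_l}_F$. Its mean square over a fresh example is thus at most $B(\hat{F}_d)^2\norm{\E[\bz\bz^\top]}$. This is $o_P(1)$ by \eqref{eq:norm} and Assumption \ref{as:model}.

\emph{Step 3: the implicit loss.} Fix $\epsilon\in(0,1)$. All claims in this step hold with probability approaching $1$. Let $\br_i=\hat{F}_d(\bx_i,\bz_i)-\hat{f}_d(\bx_i)$ and $\hat{\Sigma}=\hat{S}^{1/2}$. By \eqref{eq:norm} and the first part of \thmref{thm:det}, $\Tr\hat{\Sigma}\leq J_L^*+\epsilon$. Take a finite $\epsilon$-net, in spectral norm, of the PSD matrices with trace at most $J_L^*+1$, and add $2\epsilon I$ to each element. This fixed finite set contains a matrix $\Sigma$ with $\hat{\Sigma}+\epsilon I\preceq\Sigma\preceq\hat{\Sigma}+3\epsilon I$. Then
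\[
\frac1m\sum_i\frac{\br_i^\top\Sigma^{-1}\br_i}{\rho_i^2}~=~\Tr(\Sigma^{-1}\hat{\Sigma}^2)~\leq~\Tr\hat{\Sigma}~\leq~J_L^*+\epsilon.
\]
For all but an $o_P(1)$ fraction of the examples, $\ell_\Sigma(\hat{f}_d(\bx_i),y_i)\leq\br_i^\top\Sigma^{-1}\br_i$. For any fixed $D>0$, the function $\min\{\ell_\Sigma,D\}/\rho^2$ is bounded and Lipschitz in its first argument. Applying \lemref{lem:uc} to each of the finitely many choices of $\Sigma$ gives
\begin{equation}\label{eq:trunc}
\E\left[\frac{\min\{\ell_\Sigma(\hat{f}_d(\bx),y),D\}}{\rho^2}\right]~\leq~J_L^*+2\epsilon.
\end{equation}

It remains to remove the truncation. Let $p_c(\bx)=\Pr(y=c|\bx)$, and let $Q$ be the set of $\bx$ such that $\ell_\Sigma(\hat{f}_d(\bx),c)>D$ for some $c$ with $p_c(\bx)>0$. By \eqref{eq:trunc} and Markov's inequality, for every $\kappa>0$,
\[
\mu(Q)~\leq~\mu\big(\exists c:0<p_c(\bx)<\kappa\big)+\frac{\rho_{\max}^2(J_L^*+2)}{\kappa D}.
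\]
Choose $\kappa$ and then $D$, independently of the sample, so that this is at most $\epsilon^2$. Let $\tilde{f}$ equal $\mathbf{0}$ on $Q$ and $\hat{f}_d$ elsewhere. Outside $Q$ the truncation has no effect. On $Q$ we have $\ell_\Sigma(\mathbf{0},y)\leq1/\epsilon$, since $\be_y\in\Ccal_y$ and $\Sigma\succeq\epsilon I$. By \eqref{eq:var},
\[
2J(\tilde{f})~\leq~\Big(J_L^*+2\epsilon+\frac{\epsilon}{\rho_{\min}^2}\Big)+\big(J_L^*+\epsilon+3K\epsilon\big).
\]
Taking $\epsilon$ small enough completes the proof.

\subsection{A Duality Lemma}

Call a sequence of feasible pairs \emph{minimizing} if $\Tr(S(\br)^{1/2})\to J^*$ along it. When $J_L^*=J^*$, \thmref{thm:asym} has the following consequence, which we use repeatedly. Any convergence in $\mu$-measure which holds for $f$ along every minimizing sequence also holds, in probability, for the outputs of $\hat{F}_d$ on a fresh example.

To study minimizing sequences for the max-margin problem, we use the following lemma. For a feasible pair and $c\neq y$, let $\xi_c=(\be_y-\be_c)^\top(f+\br)-1\geq0$ be the slack in the corresponding constraint.

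\begin{lemma}\label{lem:dual}
Suppose Assumption \ref{as:irrelevant} holds. Let $\bbeta=\sum_{c\neq y}\alpha_c(\be_y-\be_c)$, for bounded functions $\alpha_c(\bx,y)\geq0$. Suppose that $\E[\bbeta|\bx]=\mathbf{0}$ and $M:=\E[\bbeta\bbeta^\top/\rho^2]\neq0$. Let $(f^*,\br^*)$ be a feasible pair with $\sum_c\alpha_c\xi_c=0$ and $\br^*=\Gamma\bbeta$ almost surely, where $\Gamma$ is PSD and $M\Gamma=\norm{M}\Gamma$. Then this pair attains $J^*$, and along every minimizing sequence:
\begin{enumerate}
\item $\sum_c\alpha_c\xi_c\to0$ in $L^1$, and $\E[\br|\bx]\to\mathbf{0}$ in $L^2$.
\item If the top eigenvalue of $M$ is simple, then $\br\to\br^*$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling $\bbeta$ and $\Gamma$, assume $\norm{M}=1$. Take any feasible pair. Since $\rho$ is a function of $\bx$, we have $\E[\bbeta^\top f/\rho^2]=0$, and so
\[
\E\left[\frac{\bbeta^\top\br}{\rho^2}\right]=\E\left[\frac{\bbeta^\top(f+\br)}{\rho^2}\right]=V+\E\left[\frac{\sum_c\alpha_c\xi_c}{\rho^2}\right],\qquad V:=\E\left[\frac{\sum_c\alpha_c}{\rho^2}\right].
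\]
Let $\Sigma=S(\br)^{1/2}$, with pseudo-inverse $\Sigma^+$. Almost surely $\br$ lies in the range of $\Sigma$. Expanding the quadratic form and using the previous display gives
\begin{equation}\label{eq:gap}
2(\Tr\Sigma-V)=\E\left[\frac{(\br-\Sigma\bbeta)^\top\Sigma^+(\br-\Sigma\bbeta)}{\rho^2}\right]+2\,\E\left[\frac{\sum_c\alpha_c\xi_c}{\rho^2}\right]+\Tr\big(\Sigma(I-M)\big).
\end{equation}
All three terms are non-negative. For $(f^*,\br^*)$ we have $\Sigma=(\Gamma M\Gamma)^{1/2}=\Gamma$, and all three vanish. So this pair is optimal and $J^*=V=\Tr\Gamma$.

Along a minimizing sequence, all three terms tend to $0$. The second gives the claim on the slacks. Since $\norm{\Sigma}$ stays bounded, the first gives $\br-\Sigma\bbeta\to\mathbf{0}$ in $L^2$, and hence $\E[\br|\bx]\to\mathbf{0}$. By the third, any limit point of $\Sigma$ is a PSD matrix supported on the top eigenspace of $M$, with trace $\Tr\Gamma$. If that space is a line, then $\Sigma\to\Gamma$ and $\br\to\Gamma\bbeta=\br^*$.
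\end{proof}

\subsection{Proof of \thmref{thm:positive}}

Let $M=\E[(\be_y-\bp)(\be_y-\bp)^\top/\rho^2]=\sum_{a<b}\E[p_ap_b/\rho^2](\be_a-\be_b)(\be_a-\be_b)^\top$.

\emph{Part 1.} Here $\br=\be_y-f$, so $J(f)=\Tr((M+N_f)^{1/2})$ with $N_f=\E[(f-\bp)(f-\bp)^\top/\rho^2]$. Adding a PSD matrix cannot decrease any eigenvalue, so $J^*=\Tr(M^{1/2})$. Along a minimizing sequence $N_f$ is bounded. For any limit point $N$, the matrices $M+N$ and $M$ must have the same eigenvalues, so $\Tr N=0$. Thus $f\to\bp$ in $L^2$. It follows that $\hat{F}_d(\bx,\bz)\to\bp(\bx)$ in probability, which implies $R(\hat{F}_d)\toP R^*$.

\emph{Part 2.} In both cases, $M$ is a positive multiple of the projection $\Pi$ onto the vectors whose entries sum to zero. \lemref{lem:dual} applies with $\alpha_c=p_c$, $f^*=\bp$, $\br^*=\bbeta=\be_y-\bp$ and $\Gamma=\Pi$. If $K=2$ then $S(\br^*)$ has rank one. So in both cases $J_L^*=J^*$.

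Take a minimizing sequence. For a class $y$ with $p_y(\bx)>0$, write $\bu^y=f(\bx)+\br(\bx,y)$. Feasibility gives $u^y_c\leq u^y_y-1+\mathbf{1}(c=y)$ for all $c$. By the lemma, the gap in this inequality tends to $0$ in measure where $p_c(\bx)>0$. The lemma also gives $f-\sum_yp_y\bu^y\to\mathbf{0}$ in measure. Averaging over $y$, we find that for a most likely class $a$ and every class $c$,
\[
f_a-f_c~\geq~p_a-p_c-o(1),
\]
where the last term tends to $0$ in measure. So the class $c$ predicted by $\hat{F}_d$ satisfies $p_a-p_c\to0$ in probability, and $R(\hat{F}_d)\toP R^*$.

\emph{Part 3.} The pair $(\bp,\be_y-\bp)$ is feasible and $M$ has rank at most $K-1$. Since $1-\norm{\bp}^2\leq2(1-\max_cp_c)$,
\[
(J^*)^2~\leq~(K-1)\Tr M~\leq~2(K-1)R^*/\rho_{\min}^2.
\]
Any feasible pair satisfies $\E\norm{\br}^2\leq\rho_{\max}^2\Tr S(\br)\leq\rho_{\max}^2(\Tr(S(\br)^{1/2}))^2$. Fix $\delta\in(0,1)$. If $f_y-f_c\leq\delta$ for some $c\neq y$, then $\norm{\br}^2\geq(1-\delta)^2/2$. So this event has probability at most $2\rho_{\max}^2J(f)^2/(1-\delta)^2$. Apply \thmref{thm:asym} and let $\delta\to0$.

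\subsection{Proof of \thmref{thm:line}}

We check the conditions of \lemref{lem:dual} for $\bbeta=\bbeta^{\bv}$, $f^*=f^{\bv}$, $\br^*(\bx,c_j)=t_j\bv$ and $\Gamma=\bv\bv^\top$. All these functions take finitely many values, so they are bounded.

By \eqref{eq:fv}, for any real $t$,
\[
(\be_{c_{j+1}}-\be_{c_j})^\top(f^{\bv}+t\bv)~=~\Delta_j\Big(t-\frac{t_j+t_{j+1}}{2}\Big).
\]
This is increasing in $t$, equals $-1$ at $t_j$, and equals $1$ at $t_{j+1}$. Hence, along $c_1,\ldots,c_s$, the coordinates of $f^{\bv}+t_j\bv$ rise by at least $1$ at each step up to $c_j$, and then fall by at least $1$ at each step. The other coordinates are sufficiently negative by definition. So the pair is feasible, and the constraints between consecutive classes have no slack. These are the only constraints which appear in \eqref{eq:beta}.

The positions are increasing and have mean zero, so $\phi_j>0$ for $1\leq j<s$. In $\E[\bbeta^{\bv}|\bx]$, each $\phi_j$ multiplies both $\be_{c_j}-\be_{c_{j+1}}$ and its negative, so $\E[\bbeta^{\bv}|\bx]=\mathbf{0}$. Moreover,
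\[
\bv^\top\bbeta^{\bv}(\bx,c_j)~=~\frac{\phi_{j-1}\Delta_{j-1}-\phi_j\Delta_j}{p_{c_j}}~=~t_j,
\]
so $\br^*=\Gamma\bbeta^{\bv}$. Finally, $M^{\bv}\Gamma=\norm{M^{\bv}}\Gamma$ by the assumption on $\bv$.

Thus $J^*$ is attained by a pair for which $S(\br^*)$ has rank one, and $J_L^*=J^*$ for every $L$. Along any minimizing sequence, $\br\to\br^*$ and the slacks between consecutive classes tend to $0$. Looking at the label $y=c_j$, which has positive conditional probability, we get
\[
f_{c_j}-f_{c_{j+1}}~\to~1-(\be_{c_j}-\be_{c_{j+1}})^\top\br^*(\bx,c_j)~=~f^{\bv}_{c_j}-f^{\bv}_{c_{j+1}}
\]
in measure. Summing over consecutive pairs and applying \thmref{thm:asym} proves the theorem.

\subsection{Proof of \thmref{thm:main}}\label{app:main}

The first lemma says that confusions between pairs of classes can make almost any vector the top eigenvector. For $\bv\in\reals^K$, let $V_+=\{a:v_a>0\}$ and $V_-=\{b:v_b<0\}$.

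\begin{lemma}\label{lem:steer}
Let $\bv\in\reals^K$ have non-zero entries which sum to zero. Let $M_0$ be a PSD matrix whose rows sum to zero. There are numbers $\omega_{ab}>0$ such that $\bv$ spans the top eigenspace of
\[
M_0+\sum_{a\in V_+,\,b\in V_-}\omega_{ab}(\be_a-\be_b)(\be_a-\be_b)^\top.
\]
\end{lemma}

\begin{proof}
For small $\delta\geq0$, the vector $\bu=\bv-\delta M_0\bv$ has the same signs as $\bv$, and its entries sum to zero. Let $\sigma=\sum_{a\in V_+}u_a=\sum_{b\in V_-}|u_b|$, and
\[
M(\delta)~=~\delta M_0+\sum_{a\in V_+,\,b\in V_-}\frac{u_a|u_b|}{\sigma(v_a-v_b)}(\be_a-\be_b)(\be_a-\be_b)^\top.
\]
Then $M(\delta)\bv=\delta M_0\bv+\frac1\sigma\sum_{a,b}u_a|u_b|(\be_a-\be_b)=\delta M_0\bv+\bu=\bv$.

Conjugating $M(0)$ by the diagonal matrix of the signs of $\bv$ gives an irreducible matrix with non-negative entries. It has the positive eigenvector $(|v_c|)_c$, with eigenvalue $1$. By the Perron--Frobenius theorem, the second largest eigenvalue of $M(0)$ is below $1$. By continuity the same holds for $M(\delta)$ when $\delta>0$ is small. The matrix $M(\delta)/\delta$ is as required.
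\end{proof}

\emph{The vector $\bv$.} Partition $[K]$ into sets $V_+,V_-$. For statements 1 and 2, let $V_+$ consist of a single class (the chosen one, in statement 2), so that $|V_-|\geq2$. For statement 3, let both sets have at least two classes. Start from the vector which equals $1/|V_+|$ on $V_+$ and $-1/|V_-|$ on $V_-$, and perturb it slightly to a vector $\bv$ with distinct entries summing to zero.

Call a class $a$ a \emph{target} if the opposite side of the partition has at least two classes. For a small enough perturbation, each target $a$ has classes $b,c$ on the opposite side, with $v_b$ between $v_a$ and $v_c$, such that
\begin{equation}\label{eq:close}
|v_c-v_b|~\leq~\eta\,|v_b-v_a|.
\end{equation}

\emph{The label distribution.} We use three kinds of regions, all with noise rate at most $\eta$.
\begin{itemize}[leftmargin=*]
\item A \emph{target region} lies in $\{c^*=a\}$ for a target $a$. It has $p_a=1-\eta$ and $p_b=p_c=\eta/2$, with $b,c$ as in \eqref{eq:close}. We claim that $f^{\bv}_b-f^{\bv}_a\geq2\eta$ there. Replacing $\bv$ by $-\bv$ does not change this difference, so assume $v_a<v_b<v_c$. The gaps between the positions are $g_1=2/(v_b-v_a)$ and $g_2=2/(v_c-v_b)\geq g_1/\eta$. The mean position is zero, so
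\[
t_1=-\eta g_1-\frac{\eta g_2}{2}\qquad\text{and}\qquad\frac{t_1+t_2}{2}=t_1+\frac{g_1}{2}\leq-\eta g_1.
\]
The claim follows from \eqref{eq:fv}.
\item For each $a\in V_+$ and $b\in V_-$, an \emph{anchor region} $A_{ab}$ lies in $\{c^*=b\}$, and has $p_b=1-\eta$ and $p_a=\eta$. There $\bbeta^{\bv}$ is a non-zero multiple of $\be_a-\be_b$. Hence $\E[\bbeta^{\bv}(\bbeta^{\bv})^\top|\bx]=\kappa_{ab}(\be_a-\be_b)(\be_a-\be_b)^\top$, for a constant $\kappa_{ab}>0$.
\item Everywhere else $y=c^*(\bx)$, and $\bbeta^{\bv}=\mathbf{0}$.
\end{itemize}
The regions are disjoint. We let $\rho$ equal a constant $\rho_{ab}$ on $A_{ab}$, and $1$ outside the anchors. Then
\begin{equation}\label{eq:total}
M^{\bv}~=~M_0+\sum_{a\in V_+,\,b\in V_-}\frac{\kappa_{ab}\,\mu(A_{ab})}{\rho_{ab}^2}(\be_a-\be_b)(\be_a-\be_b)^\top,
\end{equation}
where $M_0$ is the contribution of the target regions. It is PSD, and its rows sum to zero because the entries of $\bbeta^{\bv}$ do.

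Suppose the coefficients in \eqref{eq:total} are as in \lemref{lem:steer}. Then \thmref{thm:line} applies. Since $f^{\bv}_b-f^{\bv}_a\geq2\eta$ on target regions, we get at every depth that
\begin{equation}\label{eq:erased}
\Pr_{\bx,\bz}\big(\bx\text{ lies in a target region and }\hat{F}_d\text{ predicts }c^*(\bx)\big)~\toP~0.
\end{equation}
It remains to choose the regions. As $\mu$ is non-atomic, each class can be split into sets of any prescribed probabilities.

\emph{Statement 1.} Use one target region $T$ of probability $\tau$, inside the class in $V_+$. Then $M_0=\tau M_1$ for a fixed matrix $M_1$. Take the numbers $\omega_{ab}$ which \lemref{lem:steer} gives for $M_1$, and set $\rho_{ab}=1$ and $\mu(A_{ab})=\tau\omega_{ab}/\kappa_{ab}$. For small $\tau>0$, all regions fit inside their classes. The matrix $M^{\bv}$ is $\tau$ times the matrix of the lemma, so \eqref{eq:erased} holds. Hence $R(\hat{F}_d)\geq R^*+(1-2\eta)\tau-o_P(1)$.

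\emph{Statement 2.} Let the target region be the whole chosen class, and take any anchors of positive probability. Apply \lemref{lem:steer} to $M_0$, and set $\rho_{ab}^2=\kappa_{ab}\,\mu(A_{ab})/\omega_{ab}$. The statement is then \eqref{eq:erased}.

\emph{Statement 3.} Now every class is a target. Take anchors of positive probability, with total probability at most $\eta/2$, and let the rest of each class be a target region. Choose $\rho_{ab}$ as for statement 2. By \eqref{eq:erased}, the network predicts $c^*(\bx)$ with probability at most $\eta/2+o_P(1)$. Since $\Pr(y\neq c^*(\bx))\leq\eta$, we get $R(\hat{F}_d)\geq1-\frac32\eta-o_P(1)$.

Finally, let $K=3$ and $V_+=\{a\}$. There are two anchors, which can be taken to be the other two classes in their entirety. Then $\bp$ and $\rho$ depend only on $c^*$. If the class frequencies are proportional to $1$, $\omega_{ab}/\kappa_{ab}$ and $\omega_{ac}/\kappa_{ac}$, with the numbers from statement 1, then $\rho\equiv1$ suffices. This proves the remark following the theorem.

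\end{document}
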